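\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\G}{\Gamma}
\newcommand{\Wass}{\mathbf{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Periodic Districts and the Value of a Junction\\ in a Mean-Field Model of Cities}
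\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the shape selected by a Mean-Field Game--Optimal Transport model for a city of workers and firms. We assume that the two populations have the same viscosity and the same quadratic mobility cost, that rents are linear, symmetric and favour segregation, that the commuting cost is proportional to distance, and that the viscosity is small. In every dimension, the potential of the game per unit volume is minimized, among all periodic configurations, by a single pattern up to rigid motions: flat, parallel, equally wide districts, alternately residential and commercial. On a torus which fits this pattern, the potential-minimizing equilibria of the time-dependent game stay close to it outside a set of times of bounded measure. On large tori which do not fit it, stationary minimizers are close to it near most points. On a network with uniform turning probabilities and edges much longer than a district, we compute the minimal potential up to a vanishing error. A junction of degree $k\ge3$ lowers it by an explicit amount, and district boundaries are pinned at the junction on about $k/4$ of its streets.
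\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 91A16; 49Q22; 35B36; 35R02; 49N80.

\section{Introduction}
Large cities are divided into residential and business districts, although this division forces people to commute. Explaining the number, size and arrangement of the districts is a basic aim of urban economics. Fujita and Ogawa \cite{fujita} showed that a city of workers and firms can have many equilibria, with one or several centres. Osawa and Akamatsu \cite{osawa} proposed to select among them the global optimizers of a potential.

A dynamic model was introduced by Barilla, Carlier and Lasry \cite{barilla}. It is a two population Mean-Field Game (MFG in short) \cite{lasry} in which wages are the Kantorovich potentials of the Optimal Transport problem between workers and firms. Camilli, Festa and Marzufero \cite{cfm} formulated it on a network. They proved existence of a solution and, for monotone rents, uniqueness. Their simulations, most of which use a linear commuting cost, take rents of segregating type as in \cite{abc} and lie outside the uniqueness theory. The populations separate into clusters, whose number depends on the initial data and whose position is affected by the streets. These experiments raise two questions. Which pattern does the model favour? And how does the network change it?

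We answer both for the minimizers of the potential, which we call ground states. We take a linear commuting cost, local linear rents which favour segregation, and two populations with identical parameters. A dimensionless number $\varepsilon$, proportional to the viscosity and to the commuting cost, must be small. The threshold does not depend on the dimension or on the size of the city. Theorem \ref{th:stripes} shows that exactly one periodic configuration, up to rigid motions, has the least potential per unit volume. It consists of flat parallel districts of equal width. The statement is exact for each small $\varepsilon$, and no symmetry is imposed on the competitors. Theorem \ref{th:network} is asymptotic and concerns networks with long edges and uniform turning probabilities. There the Euclidean lower bound fails: a junction of degree $k\ge 3$ saves the cost of $\max_{p\in\mathbb N}p(k-2p)/k$ district boundaries. It does so by giving the junction and $k-p$ streets to one population, and the remaining $p$ streets to the other.

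Exact periodicity of minimizers is known for several other energies with competing terms. We mention \cite{muller} in one dimension, and \cite{giuliani,daneri,dkr} for models which single out the coordinate directions. For the isotropic perimeter plus a Coulomb or Yukawa term, see the recent papers \cite{reggiani,calibration}. In all of these the nonlocal term is a quadratic form. Crystallization for point masses with a Wasserstein interaction is proved in \cite{bourne}. The works closest to ours are those of Peletier and R\"oger \cite{pr} and Peletier and Veneroni \cite{pv}, on planar sets whose energy is a perimeter plus a Monge--Kantorovich distance. They integrate along transport rays and obtain lower bounds which penalize curvature and variations of width. We owe to them the idea that transport rays reveal the optimality of flat layers. For a sharp interface the problem on a ray is explicit. Here there are two independent densities and an unknown diffuse profile, which can relax when the interface bends, and an exact result leaves no room for an error term. We combine Klartag's needle decomposition \cite{klartag} with an extreme point argument modelled on that of Fradelizi and Gu\'edon \cite{fg}, and then solve the resulting one dimensional problem. Needles were used in \cite{cf} to compare $\Wass_1$ with the size of a nodal set. The same comparison on star graphs is studied in \cite{du}.

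Section \ref{sec:model} describes the model and its potential. Section \ref{sec:cell} solves the one dimensional problem. Section \ref{sec:torus} treats tori of any dimension, and Section \ref{sec:network} treats networks. Appendix \ref{app:A} shows that the minimizers we consider are equilibria and contains the estimates we need for them.

\section{The Two Population Model with Segregating Rents}\label{sec:model}
The city $\Omega$ is either a flat torus $\R^d/\LL$, where $d\ge1$ and $\LL$ is any lattice, or a finite connected network $\G$. We write $d_\Omega$ for the geodesic distance. Integrals are taken with respect to volume or length, without normalization. The densities $m_1$ of workers and $m_2$ of firms both have mean value $\bar n/2$.

\medskip\noindent\textbf{The Optimal Control Problems.}
An agent of population $\iota\in\{1,2\}$ moves according to $dX=v\,dt+\sqrt{2\mu}\,dB$. At a vertex of a network, she enters each adjacent edge with the same probability. Her running cost is $\frac\rho2|v|^2+R^\iota+\theta_\iota$, with rents
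\[
R^1=m_1+\beta m_2,\qquad R^2=m_2+\beta m_1,\qquad \beta>1 .
\]
Thus she pays for overcrowding, through $m_1+m_2$, and in addition for the presence of the other population. This is a local counterpart of the overcrowding and separation costs of \cite[Section 4.3]{cfm}. We fix $\beta$ once and for all. Unless otherwise stated, the positive constants $c,C$ depend only on $\beta$.

\medskip\noindent\textbf{The Labour Market.}
The commuting cost is $\bar\kappa\, d_\Omega(x,y)$. By Kantorovich duality \cite{santambrogio}, the market is in equilibrium when $(\theta_1,\theta_2)=(\theta,-\theta)$, where
\begin{equation}\label{eq:market}
\theta\text{ is $\bar\kappa$-Lipschitz},\qquad \int_\Omega\theta\,(m_1-m_2)\,dx=\bar\kappa\,\Wass_1(m_1,m_2).
\end{equation}
Here $\Wass_1$ is the $L^1$-Wasserstein distance between measures of equal mass, and $-\theta$ is the wage.

\medskip\noindent\textbf{Choice of Units.}
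Given $m_*>0$, measure densities and running costs in units of $m_*$, lengths in units of $l=\mu\sqrt{2\rho/m_*}$ and times in units of $l^2/\mu$. Then $(\mu,\rho,\bar\kappa,\bar n)$ becomes $(1,\frac12,\kappa,n)$, with $\kappa=\bar\kappa l/m_*$ and $n=\bar n/m_*$. By varying $m_*$ we obtain every pair $(\kappa,n)$ such that
\begin{equation}\label{eq:eps}
\kappa\,n^{-3/2}=\varepsilon:=\bar\kappa\,\mu\sqrt{2\rho}\;\bar n^{-3/2}.
\end{equation}
From now on we use such units. The value of $m_*$ will be chosen in Remark \ref{rem:units}.

\medskip\noindent\textbf{The Stationary System and its Potential.}
A stationary equilibrium solves \eqref{eq:market} together with
\begin{equation}\label{eq:mfg}
-\Delta\phi_\iota+|\nabla\phi_\iota|^2+\lambda_\iota=R^\iota+\theta_\iota,\qquad
-\Delta m_\iota-2\operatorname{div}(m_\iota\nabla\phi_\iota)=0,\qquad \iota=1,2,
\end{equation}
with continuity and Kirchhoff conditions at the vertices when $\Omega=\G$. We use the variable $u=(\sqrt{m_1},\sqrt{m_2})$, which takes values in $Q=[0,\infty)^2$, and we set
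\[
W(u)=\tfrac12(|u|^2-1)^2+(\beta-1)u_1^2u_2^2,\qquad g(u)=u_1^2-u_2^2,\qquad u^*=(u_2,u_1).
\]
Note that $\partial W/\partial m_\iota=R^\iota-1$.

\begin{definition}
A \emph{configuration} is a map $u\in H^1(\Omega;Q)\cap L^4$ with $\int_\Omega g(u)=0$. Its \emph{density} is the mean value of $|u|^2$, and its \emph{potential} is
\[
\cF(u)=\int_\Omega\big(|\nabla u|^2+W(u)\big)dx+\kappa\,\Wass_1(u_1^2,u_2^2).
\]
A \emph{ground state of density $n$} minimizes $\cF$ among the configurations of density $n$.
\end{definition}

On a network, $H^1$ includes continuity at the vertices. Ground states exist and are stationary equilibria, see Proposition \ref{prop:ground}.

\begin{remark}
Some selection among equilibria is necessary, because the uniform city $m_1=m_2=n/2$ solves \eqref{eq:market}--\eqref{eq:mfg} for all values of the parameters.
\end{remark}

\section{Existence and Uniqueness of the Optimal Cell}\label{sec:cell}
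We first recall some facts about a single district boundary. The zeros of $W$ in $Q$ are $\ba_+=(1,0)$ and $\ba_-=(0,1)$, and $D^2W(\ba_\pm)$ is positive definite. Moreover
\begin{equation}\label{eq:W0}
W\ge W_0:=\frac{\beta-1}{2(\beta+1)}\qquad\text{on }\{g=0\}.
\end{equation}
By \cite{abcp}, the energy $\int_\R(|u'|^2+W(u))$ attains its minimum $\tau>0$ among the maps $u:\R\to Q$ with $u(\pm\infty)=\ba_\pm$. By \cite[Theorem 1.1 and Corollary 1.2]{fss}, which build on \cite{as}, the equation $2Z''=\nabla W(Z)$ has exactly one $Q$-valued solution with these limits, up to translation, and it satisfies $Z_1'>0>Z_2'$. We normalize it by $g(Z(0))=0$. Then $Z(-s)=Z(s)^*$, $|g(Z)|<1$ and $g(Z)'>0$.

Let $d_W$ be the geodesic distance in $Q$ for the length element $2\sqrt W|du|$. It is classical that $d_W(\ba_-,\ba_+)=\tau$, see \cite{sternberg}. As in the Modica--Mortola method, we introduce the phase indicator
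\[
\chi=\big(1-\tfrac2\tau d_W(\cdot,\ba_+)\big)^+-\big(1-\tfrac2\tau d_W(\cdot,\ba_-)\big)^+ .
\]
The two terms are never both positive. We have $|\chi|\le1$, and $\chi(u)\to\pm1$ if and only if $u\to\ba_\pm$. Since $\sqrt W$ vanishes linearly at $\ba_\pm$ and grows quadratically,
\begin{equation}\label{eq:chi}
|g-\chi|+|g\chi-1|\le C\sqrt W\qquad\text{on }Q.
\end{equation}

\begin{definition}
Let $I=[s_-,s_+]$ and $u\in H^1(I;Q)$. A probability measure $\nu$ on $I$ is \emph{admissible} for $u$ if $\int\zeta\, g(u)\,d\nu\ge0$ for every continuous nondecreasing function $\zeta$. If $u\in C^1$, or if $\nu$ has a bounded density, the \emph{cost} of the pair is
\[
\Lambda(u,\nu)=\int\big(|u'|^2+W(u)+\kappa s\,g(u)\big)\,d\nu(s).
\]
A \emph{cell} is a triple $(I,u,b)$, with $s_-<s_+$ and $b\in\R$, such that the probability measure on $I$ proportional to $\exp(bs)\,ds$ is admissible for $u$. The cell is \emph{flat} if $b=0$. It is \emph{symmetric} if in addition $s_-=-s_+$ and $u(-s)=u(s)^*$.
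\end{definition}

If $\nu$ has a density, it is admissible if and only if the flux $J(s)=\int_s^{s_+}g(u)\,d\nu$ is nonnegative and $J(s_-)=0$. In that case $\int s\,g(u)\,d\nu=\int_IJ\,ds$. So a cell is a closed labour market in which everybody commutes in the same direction. The parameter $b$ measures how fast neighbouring commuting routes diverge.

The natural length of the problem is
\[
\ell=\sqrt{\tau/\kappa},\qquad\text{so that}\qquad \tau/\ell=\kappa\ell=\sqrt{\tau\kappa}.
\]

\begin{theo}\label{th:cell}
There is $\kappa_0\in(0,1]$, depending only on $\beta$, such that for $0<\kappa<\kappa_0$ the least cost $e_\kappa$ of a cell is attained by exactly one cell, up to translation. This is a symmetric cell $([-L,L],U,0)$, and:
\begin{itemize}
\item[$(i)$] $e_\kappa\le\sqrt{\tau\kappa}<W_0$. As $\kappa\to0$, we have $e_\kappa/\sqrt{\tau\kappa}\to1$, $L/\ell\to1$ and $\sup|U-Z|\to0$.
\item[$(ii)$] $g(U(s))$ has the sign of $s$, and its derivative at $s=0$ is positive.
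\item[$(iii)$] The mean value $n_\kappa$ of $|U|^2$ lies in $[\frac12,2]$, is continuous in $\kappa$, and tends to $1$ as $\kappa\to0$.
\end{itemize}
\end{theo}

The proof rests on two lemmas. In the first one, and again in Section \ref{sec:network}, we use the variable $x=s/\ell$ and the rescaled energy density $q=\frac\ell\tau(|u'|^2+W(u))$. A prime on $u$ always means $d/ds$, and we write $\chi,g,W$ for their compositions with $u$. Then
\begin{equation}\label{eq:q}
|\chi_x|\le 2q,\qquad W\le\tau q/\ell .
\end{equation}
We also use the odd function $A(\sigma)=\int_0^\sigma(1-|t|)^+dt$, which satisfies $|A|\le\frac12$.

\begin{lemma}\label{lem:compact}
Consider a sequence $\kappa\to0$ and cells $(I,u,b)$ of cost $\Lambda\le(1+o(1))\sqrt{\tau\kappa}$, translated so that $g(u(0))=0$. Then
\[
\Lambda/\sqrt{\tau\kappa}\to1,\qquad b\ell\to0,\qquad s_\pm/\ell\to\pm1,\qquad \sup_I|u-Z|\to0 .
\]
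\end{lemma}

\begin{proof}
Set $B=b\ell$ and $x_\pm=s_\pm/\ell$. Let $h$ be the probability density on $[x_-,x_+]$ proportional to $\exp(Bx)$, and put $\sigma=h^{-1}\int_x^{x_+}gh$. Then $\sigma\ge0$, $\sigma(x_\pm)=0$, $\sigma_x=-g-B\sigma$ and
\[
\Lambda/\sqrt{\tau\kappa}=P+S,\qquad P=\int qh\,dx,\qquad S=\int\sigma h\,dx=\int xgh\,dx .
\]

\emph{Calibration.} Let $\bar\sigma=\min(\sigma,1)$ and $K(\sigma)=\frac12\int_0^\sigma\min(t,1)^2dt$. We have $A-\sigma A'=K'=\bar\sigma^2/2$ and $\sigma K'-K=\bar\sigma^3/3$. Therefore
\[
h^{-1}\big(h\,[\chi A(\sigma)+BK(\sigma)]\big)_x=\chi_xA-g\chi A'+\tfrac12B\bar\sigma^2(\chi-g)-\tfrac13B^2\bar\sigma^3 .
\]
The integral of the left hand side against $h$ vanishes. We use $\sigma-1=(\sigma-1)^+-A'$, the bound \eqref{eq:chi} and the inequality $\frac12|B|\bar\sigma^2|\chi-g|\le\frac16B^2\bar\sigma^3+\frac38|\chi-g|^2$ to get
\begin{equation}\label{eq:calib}
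P+S-1\ge\int\Big[(q-\chi_xA)+(\sigma-1)^++\tfrac16B^2\bar\sigma^3\Big]h\,dx-C\int(\sqrt W+W)h\,dx .
\end{equation}
By \eqref{eq:q} the three terms in the square bracket are nonnegative, and $\int Wh\le\tau P/\ell\to0$. Hence $P+S\to1$, and the integrals of the three terms tend to zero.

Now fix $t>0$ and apply \eqref{eq:calib} to the same cells with $t^2\kappa$ in place of $\kappa$. This gives $P/t+tS\ge1-o(1)$. Since $t$ is arbitrary and $P+S\to1$, both $P$ and $S$ tend to $\frac12$. Thus $\int\bar\sigma h\to\frac12$. By Jensen's inequality $\int\bar\sigma^3h\ge\frac18-o(1)$, and so $B\to0$.

\emph{Length of the cell.} Let $X=x_+-x_-$. The oscillation of $h$ equals $|B|$, so $h=1/X+o(1)$ uniformly. From $0\le A\le\frac12$ and \eqref{eq:q} we get $0\le q-\frac12\chi_x\le2(q-\chi_xA)$. Hence $\int\chi_xh=2P+o(1)\to1$. An integration by parts gives
\[
\big(\chi(x_+)-\chi(x_-)\big)/X\to1 .
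\]
In particular $X\le2+o(1)$. On the other hand, if $\bar x$ is the midpoint of the cell, then
\[
S=\int(x-\bar x)gh\le\int|x-\bar x|(1+C\sqrt W)h\le X/4+o(1).
\]
We conclude that $X\to2$, that $u(s_\pm)\to\ba_\pm$, and that $\int_I(|u'|^2+W)\,ds=\tau\int q\,dx\to\tau$.

\emph{Profile.} Extend $u$ to $\R$ by joining $u(s_\pm)$ linearly to $\ba_\pm$ over unit intervals. The extensions have energy $\tau+o(1)$ and are uniformly bounded. A subsequence converges locally uniformly to a map $u_\infty$ of finite energy, which therefore tends to a zero of $W$ at each end. The point $u_\infty(0)$ lies on the diagonal of $Q$. By symmetry its $d_W$-distance from either zero is at least $\tau/2$, so $u_\infty$ has energy at least $\tau$. It follows that the energy of $u$ on $\{|s|>R\}$ is arbitrarily small for large $R$ and small $\kappa$. The same is then true of $d_W(u(s),\ba_\pm)$ for $\pm s>R$. Thus the convergence is uniform on $\R$ and $u_\infty$ is a minimizing connection, that is, $u_\infty=Z$. Finally, $\int gh=0$ and $X\to2$ give $x_\pm\to\pm1$.
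\end{proof}

\begin{lemma}\label{lem:coercive}
There are $R,c>0$ such that, for every interval $I\supset[-R,R]$ and every $w\in H^1(I;\R^2)$ with $w_1(0)=w_2(0)$,
\[
\cQ_I(w):=\int_I\big(|w'|^2+\tfrac12D^2W(Z)w\cdot w\big)ds\ge c\,\|w\|^2_{H^1(I)} .
\]
\end{lemma}

\begin{proof}
This is a form of the nondegeneracy proved in \cite{abcp}. If $w_\iota=\zeta_\iota Z_\iota'$ has compact support, the equation for $Z'$ gives
\[
\cQ_\R(w)=\int_\R\Big((Z_1'\zeta_1')^2+(Z_2'\zeta_2')^2+2\beta Z_1Z_2|Z_1'Z_2'|(\zeta_1-\zeta_2)^2\Big)ds .
\]
By density and Fatou's lemma, $\cQ_\R$ is nonnegative on $H^1$ and can vanish only on multiples of $Z'$. It is a compact perturbation of a coercive form, and $Z_1'(0)\ne Z_2'(0)$. So it is coercive on $\{w_1(0)=w_2(0)\}$.

For a general $I$, choose $\eta_1^2+\eta_2^2=1$ with $\eta_1=1$ on $[-R/2,R/2]$, $\supp\eta_1\subset[-R,R]$ and $|\eta_j'|\le C/R$. Then $\cQ_I(w)\ge\cQ_\R(\eta_1w)+\cQ_I(\eta_2w)-CR^{-2}\|w\|_{L^2}^2$. For large $R$, the matrix $D^2W(Z)$ is uniformly positive on $\supp\eta_2$, and the claim follows.
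\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cell}]
\emph{The candidate.} Let $e$ be the infimum of the cost over symmetric cells. The restriction of $Z$ to $[-\ell,\ell]$ shows that $e<(\tau+\kappa\ell^2)/(2\ell)=\sqrt{\tau\kappa}$. For small $\kappa$, Lemma \ref{lem:compact} confines the lengths of a minimizing sequence to $[\ell,3\ell]$. The direct method then gives a minimizer $([-L,L],U,0)$, and the lemma gives $(i)$ with $e$ in place of $e_\kappa$.

For a fixed large $R$ we have $g(U)\ge\frac12$ on $[R,L]$, and $L\to\infty$. Hence the flux stays nonnegative under small symmetric changes of $U$ and of $L$. The constraint $U\in Q$ plays no role, since we may take absolute values of the components. Put
\[
V(s,u)=W(u)+\kappa s\,g(u)-e .
\]
The first variation of $\int_{-L}^L(|u'|^2+V(s,u))$ at $U$ vanishes in symmetric directions by minimality. It vanishes in antisymmetric directions because $V(-s,u^*)=V(s,u)$. Thus
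\begin{equation}\label{eq:EL}
2U''=\nabla_uV(s,U)\quad\text{on }[-L,L],\qquad U'(\pm L)=0 .
\end{equation}
In particular $U'$ and $U''$ are bounded, and $U\to Z$ in $C^1_{\rm loc}$ as well as uniformly. This proves $(ii)$.

Extend $U$ by constants outside $[-L,L]$. The function $f=|U'|^2+V(s,U)$ is even and continuous. The integral $\int_{-L'}^{L'}f$ is nonnegative for $L'$ near $L$ and vanishes for $L'=L$, so $f(L)=0$. By \eqref{eq:EL}, $f'=(2|U'|^2)'+\kappa g(U)$. Therefore
\begin{equation}\label{eq:f}
\int_0^Lf\,ds=0,\qquad f(s)=2|U'(s)|^2-\kappa\int_s^Lg(U).
\end{equation}

\emph{Decay of $U'$.} The function $y=U'$ solves $2y''=D^2_uV\,y+\kappa\nabla g(U)$, and $D_u^2V(s,U)$ is uniformly positive on $[R,L]$. Hence $(|y|^2)''\ge c|y|^2-C\kappa^2$ there. Since $y(L)=0$, the maximum principle gives $|y(s)|\le C(\kappa+\exp(-cs))$ on $[0,L]$. On $[L/2,L]$ we obtain $|y|+|y''|\le C\kappa$, and by interpolation $|y'|\le C\kappa$. Let $r=\nabla_uV(s,U)-2U''$, which vanishes on $(-L,L)$. We have shown that
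\begin{equation}\label{eq:decay}
\begin{gathered}
\|U'\|_{L^2}\le C,\qquad |U'(s)|\le C\kappa\min\big(1,(L-|s|)^+\big)\quad\text{for }|s|\ge L/2,\\
|r(s)|\le C\kappa(1+|s|-L)\quad\text{for }|s|>L .
\end{gathered}
\end{equation}

\emph{Comparison with an arbitrary cell.} Consider any sequence $\kappa\to0$ and cells $(I,u,b)$ of cost at most $e$, translated so that $g(u(0))=0$. We show that eventually they coincide with $([-L,L],U,0)$. This proves that $e=e_\kappa$ and that the minimizer is unique, for all small $\kappa$. Write
\[
I=[-L-p_-,L+p_+],\qquad \delta^2=p_-^2+p_+^2,\qquad w=u-U,\qquad h=\exp(bs),\qquad\|w\|=\|w\|_{H^1(I)}.
\]
By Lemma \ref{lem:compact}, $\delta=o(L)$ and $bL\to0$. Moreover $w$, $U-Z$, $h-1$ and $\kappa s$ tend to zero uniformly on $I$. Also $w_1(0)=w_2(0)$. Taylor's formula and an integration by parts give
\begin{align*}
0&\ge\int_I\big(|u'|^2+V(s,u)\big)h\,ds\\
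&=\int_Ifh\,ds+\big[2hU'\cdot w\big]_{s_-}^{s_+}+\int_I(r-2bU')\cdot w\,h\,ds+\cQ_I(w)+o(\|w\|^2).
\end{align*}
By \eqref{eq:decay} and $\sup|w|\le C\|w\|$, the two terms which are linear in $w$ are bounded by $C(\kappa\delta+\kappa\delta^{3/2}+|b|)\|w\|$. We apply Lemma \ref{lem:coercive} and Young's inequality. Since $\kappa\delta\to0$ and $\kappa L^4\to\infty$, the result is
\begin{equation}\label{eq:exp1}
0\ge\int_Ifh\,ds+c\|w\|^2-o(\kappa\delta^2)-o(\kappa b^2L^4).
\end{equation}

We estimate the first term. By \eqref{eq:f} we have $f(s)\ge-(1+o(1))\kappa(L-s)$ on $[0,L]$, and so
\[
\int_{-L}^Lfh\,ds=2\int_0^Lf(s)(\cosh bs-1)\,ds\ge-\big(\tfrac1{12}+o(1)\big)\kappa b^2L^4 .
\]
For $|s-L|\le\delta$, \eqref{eq:f} and \eqref{eq:decay} give $f(s)=(1+o(1))\kappa(s-L)$. Whatever the signs of $p_\pm$, it follows that
\begin{equation}\label{eq:exp2}
\int_Ifh\,ds\ge\big(\tfrac12-o(1)\big)\kappa\delta^2-\big(\tfrac1{12}+o(1)\big)\kappa b^2L^4 .
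\end{equation}

The negative term is controlled by the balance between workers and firms. Since $g(U)$ is odd and uniformly close to $g(Z)$,
\[
0=\int_Ig(u)h\,ds=(1+o(1))\,bL^2+p_+-p_-+o(\delta)+O(\sqrt L\,\|w\|).
\]
Hence $b^2L^4\le3\delta^2+CL\|w\|^2$. We insert this and \eqref{eq:exp2} in \eqref{eq:exp1}. As $\kappa L\to0$, we find
\[
0\ge\tfrac15\kappa\delta^2+\tfrac c2\|w\|^2 .
\]
Thus $\delta=0$ and $w=0$, and then $b=0$.

\emph{Proof of $(iii)$.} By $(i)$, $n_\kappa\to1$ as $\kappa\to0$. Let $\kappa_j\to\kappa\in(0,\kappa_0)$. The corresponding optimal cells have lengths bounded above and below, and they are bounded in $H^1$. After rescaling to a common interval, every subsequence has a further subsequence converging uniformly to a symmetric cell, whose cost is at most $\limsup e_{\kappa_j}$. The function $\kappa\mapsto e_\kappa$ is an infimum of affine functions, so it is upper semicontinuous. The limit is therefore the optimal cell for $\kappa$, and $n_{\kappa_j}\to n_\kappa$.
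\end{proof}

\begin{remark}\label{rem:units}
By $(iii)$, the function $\kappa\,n_\kappa^{-3/2}$ takes every value in an interval $(0,\varepsilon_0)$, where $\varepsilon_0$ depends only on $\beta$. By \eqref{eq:eps}, every city with $\varepsilon<\varepsilon_0$ can be written in units such that $\kappa<\kappa_0$ and $n=n_\kappa$. So the condition $n=n_\kappa$ in the theorems below is only a choice of units. In the original units, the width $2L$ of a district is
\[
(2+o(1))\,\sqrt{\tau/\bar\kappa}\;(2\rho\mu^2\bar n)^{1/4}\qquad\text{as }\varepsilon\to0 .
\]
\end{remark}

\section{Periodicity of the Ground States}\label{sec:torus}
In this section $\kappa<\kappa_0$ is fixed. Let $\bar U$ be the $4L$-periodic extension of $U$ obtained by even reflection at $\pm L$. A \emph{stripe pattern} is a map
\[
x\longmapsto\bar U(\xi\cdot x+a),\qquad \xi\in S^{d-1},\ a\in\R .
\]
It has density $n_\kappa$. It is defined on $\R^d/\LL$ if and only if $\xi/(4L)$ belongs to the dual lattice $\LL^*$. We call the torus \emph{commensurate} if such a $\xi$ exists. Examples are the cubic tori, and the rings, whose side is a multiple of $4L$.

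\begin{theo}\label{th:stripes}
Let $0<\kappa<\kappa_0$, $d\ge1$, and let $\Omega=\R^d/\LL$ be any flat torus.
\begin{itemize}
\item[$(i)$] Every configuration satisfies $\cF(u)\ge e_\kappa|\Omega|$, with equality if and only if it is a stripe pattern. In particular, if $\Omega$ is commensurate, the ground states of density $n_\kappa$ are exactly the stripe patterns defined on $\Omega$.
\item[$(ii)$] For $r>0$, let $u^r$ be a ground state of density $n_\kappa$ on $\Omega_r=\R^d/r\LL$. Fix $R,\eta>0$. Let $E_r$ be the set of $x\in\Omega_r$ such that $u^r(x+\cdot)$ is at distance more than $\eta$, in $C^1(\overline{B_R})$, from every stripe pattern. Then $|E_r|/|\Omega_r|\to0$ as $r\to\infty$.
\end{itemize}
\end{theo}

We first extend Theorem \ref{th:cell} from exponential to log-concave weights. A probability measure on $\R$ is called log-concave if it is a Dirac mass or has a log-concave density. Those supported in a given compact interval form a weakly compact set. The reduction to exponential weights in \cite{fg} allows finitely many linear constraints. Admissibility is an infinite family of constraints, and we have to show that only one of them is active.

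\begin{prop}\label{prop:logconcave}
Let $I$ be a compact interval, $u\in C^1(I;Q)$, and let $\nu$ be log-concave and admissible for $u$. Then $\Lambda(u,\nu)\ge e_\kappa$. If equality holds, then $\nu$ is the uniform measure on an interval $[s_0-L,s_0+L]$, and $u=U(\cdot-s_0)$ on that interval.
\end{prop}

\begin{proof}
Keep $u$ fixed. The log-concave admissible measures form a compact set $\cK$, on which $\Lambda$ is the restriction of a continuous linear functional. Let $\Lambda_0$ be its minimum and $\cK_0$ the set of minimizers. We may assume $\Lambda_0\le e_\kappa$. Let $\nu$ be an extreme point of the closed convex hull of $\cK_0$. By Milman's theorem \cite[Theorem 3.25]{rudin}, $\nu\in\cK_0$. It is not a proper convex combination of two distinct elements of $\cK$, since both would belong to $\cK_0$.

An admissible Dirac mass sits at a zero of $g(u)$ and costs at least $W_0>e_\kappa$. So $\nu$ has a density $h=\exp(-\psi)$ on an interval $(s_-,s_+)$, with $\psi$ convex. Its flux $J$ is positive in $(s_-,s_+)$. Otherwise we could cut $\nu$ at a zero of $J$ into two admissible pieces.

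\emph{$g(u)$ does not vanish at $s_\pm$.} Fix an interior point. For small $t>0$, let $I_t$ be the component of $\{J>t\}$ which contains it. These intervals exhaust $(s_-,s_+)$ as $t\to0$. The restriction of $\nu$ to $I_t$ has flux $J-t$, so it is a multiple of an element of $\cK$. With $F=|u'|^2+W(u)-\Lambda_0$, minimality gives
\[
\int_{I_t}F\,d\nu+\kappa\int_{I_t}(J-t)\,ds\ge0=\int F\,d\nu+\kappa\int J\,ds .
\]
Hence the sum of the integrals of $F$ over the two removed end pieces is nonpositive. On each piece $|\int g(u)\,d\nu|=t$. At an end where $g(u)\neq0$, the piece has mass $O(t)$ and contributes $O(t)$. At an end where $g(u)=0$, its mass divided by $t$ tends to infinity, and $F\ge(W_0-e_\kappa)/2$ on it by \eqref{eq:W0}. So there is no end of the second kind. Since $J>0$ inside, $g(u(s_-))<0<g(u(s_+))$.

\emph{$\psi$ is affine.} Suppose that the measure $\psi''$ charges a compact set $H\subset(s_-,s_+)$, and put $\psi_0(s)=\int_H(s-t)^+\psi''(dt)$. The functions $1,s,\psi_0$ are bounded and linearly independent on $(s_-,s_+)$. Hence some nonzero combination $\zeta$ of them satisfies $\int\zeta\,d\nu=\int\zeta g(u)\,d\nu=0$. For small $\eta>0$ we have, in the sense of measures,
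\[
\big(\log(1\pm\eta\zeta)\big)''\le\frac{\pm\eta\,\zeta''}{1\pm\eta\zeta}\le\psi'' .
\]
So $(1\pm\eta\zeta)\nu$ are log-concave probability measures. Their fluxes vanish at $s_\pm$. They are nonnegative near $s_\pm$ by the signs of $g(u)$, and elsewhere because $J>0$ and $\eta$ is small. Thus $\nu$ is the midpoint of two distinct elements of $\cK$, a contradiction.

\emph{Conclusion.} Each extreme point $\nu$ therefore defines a cell of cost $\Lambda_0\le e_\kappa$. By Theorem \ref{th:cell}, $\Lambda_0=e_\kappa$ and $\nu$ is uniform on an interval $[s_0-L,s_0+L]$ where $u=U(\cdot-s_0)$. Two different intervals of this kind are disjoint. Otherwise, by Theorem \ref{th:cell}$(ii)$, $g(u)$ would be both positive and negative halfway between their centres. So there are finitely many extreme points. By the Krein--Milman theorem every element of $\cK_0$ is a convex combination of them. Since its support is connected, it is one of them.
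\end{proof}

Let $\mathcal N_M$ be the compact set of log-concave probability measures on $[-M,M]$ with barycentre $0$. Given $u\in C^1(\R^d;Q)$, a \emph{needle system} for $u$ is a Radon measure $\Pi\geq0$ on $\R^d\times S^{d-1}\times\mathcal N_M$ with two properties. First,
\begin{equation}\label{eq:disint}
\int_{\R^d}\zeta\,dx=\iint\zeta(y+s\xi)\,d\nu(s)\,d\Pi(y,\xi,\nu)\qquad\text{for all }\zeta\in C_c(\R^d).
\end{equation}
Second, $\nu$ is admissible for $s\mapsto u(y+s\xi)$ whenever $(y,\xi,\nu)\in\supp\Pi$. Note that admissibility is a closed condition on $(u,y,\xi,\nu)$. The \emph{defect} is the continuous function
\[
D_u(y,\xi,\nu)=\int\big(|\nabla u|^2+W(u)+\kappa s\,g(u)\big)(y+s\xi)\,d\nu(s)-e_\kappa .
\]
By Proposition \ref{prop:logconcave}, $D_u\ge0$ on $\supp\Pi$.

\begin{prop}\label{prop:needles}
Let $u$ be a ground state, of any density, on a torus $\Omega$. Let $\theta$ satisfy \eqref{eq:market} and let $M\ge2\|\theta\|_\infty/\kappa$. Then the lift of $u$ to $\R^d$ has an $\LL$-periodic needle system $\Pi$ such that
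\begin{equation}\label{eq:defect}
\cF(u)-e_\kappa|\Omega|=\int_{\{y\in\Omega\}}D_u\,d\Pi ,
\end{equation}
where $\Omega$ is identified with a fundamental domain.
\end{prop}

\begin{proof}
By Proposition \ref{prop:ground}, $u\in C^2$. A \emph{ray} is the relative interior of a maximal nondegenerate geodesic segment along which $\theta$ increases at rate $\kappa$. Its length is at most $M$. The function $\theta/\kappa$ maximizes $\int\vartheta g(u)$ among the $1$-Lipschitz functions $\vartheta$, and $\Omega$ has zero Ricci curvature. For $d\ge2$, Theorems 1.4 and 1.5 of \cite{klartag} and the discussion preceding them give the following facts; for $d=1$ they are elementary.
\begin{itemize}
\item[(a)] The rays are disjoint and their union $\Sigma$ is measurable. Two points $x,x'\in\Sigma$ lie on the same ray if and only if $|\theta(x)-\theta(x')|=\kappa\,d_\Omega(x,x')$.
\item[(b)] The Lebesgue measure on $\Sigma$ disintegrates measurably into measures on the rays. Almost all of them have a log-concave density with respect to arc length.
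\item[(c)] $g(u)$ has integral zero on almost every ray, and $g(u)=0$ a.e.\ outside $\Sigma$.
\end{itemize}
We normalize the measures on the rays to have mass one, and we check that they are admissible. Take an optimal plan from $g(u)^-dx$ to $g(u)^+dx$. For almost every pair $(x,x')$ both points lie in $\Sigma$ and $\theta(x')-\theta(x)=\kappa\,d_\Omega(x,x')$. By (a), the plan moves mass only forward along rays. So $\int_{\Sigma'\cap\{\theta>t\}}g(u)\,dx\ge0$ for every measurable union of rays $\Sigma'$ and every rational $t$. Hence the flux is nonnegative on almost every ray.

To a ray we associate its barycentre $y$, its direction $\xi$ and its measure $\nu$, written in the arc length from $y$. To a point $y\notin\Sigma$ we associate a fixed direction and $\nu=\delta_0$. Let $\Pi$ be the image of the Lebesgue measure under this assignment, lifted to $\R^d$. It is a needle system. Finally \eqref{eq:defect} holds because $\kappa\Wass_1=\int\theta g(u)$ and $\theta(y+s\xi)=\theta(y)+\kappa s$ on each ray.
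\end{proof}

\begin{prop}\label{prop:rigid}
If $u\in C^1(\R^d;Q)$ has a needle system $\Pi$ with $D_u=0$ on $\supp\Pi$, then $u$ is a stripe pattern.
\end{prop}

\begin{proof}
Let $(y,\xi,\nu)\in\supp\Pi$. By Proposition \ref{prop:logconcave}, $\nu$ is uniform on $[-L,L]$ and
\begin{equation}\label{eq:segments}
u(y+s\xi)=U(s),\qquad\nabla u(y+s\xi)=U'(s)\otimes\xi\qquad\text{for }|s|\le L .
\end{equation}
The second identity holds because transverse derivatives would make $D_u$ positive. The union of these segments is closed and has full measure by \eqref{eq:disint}. So it is all of $\R^d$.

Let $G=g\circ U$. By Theorem \ref{th:cell}$(ii)$ there is $\eta>0$ such that $\{|G|<\eta\}$ is a subinterval of $(-L,L)$ on which $G'>0$. On the open set $O=\{|g(u)|<\eta\}$ consider the $C^1$ function $t=G^{-1}(g(u))$. By \eqref{eq:segments}, $\nabla t=\xi$ along each segment, so $|\nabla t|=1$ in $O$. For $\zeta\in C_c^\infty(O)$, \eqref{eq:disint} gives
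\[
\int\nabla t\cdot\nabla\zeta\,dx=\frac1{2L}\int\big[\zeta(y+L\xi)-\zeta(y-L\xi)\big]d\Pi=0,
\]
since the ends of the segments are outside $O$. Thus $t$ is harmonic, and $2|D^2t|^2=\Delta|\nabla t|^2=0$. Hence the closed set $N=\{g(u)=0\}$ coincides with a hyperplane near each of its points. It is therefore a locally finite union of disjoint hyperplanes, which have a common unit normal $\xi_0$. Every segment has direction $\pm\xi_0$.

The segments cover $\R^d$ and meet $N$ exactly at their midpoints. So the hyperplanes are more than $L$ apart, and $N$ is the support of the $y$-marginal $\pi$ of $\Pi$. Applying \eqref{eq:disint} to $\xi_0\cdot\nabla\zeta$, with $\zeta\in C_c^\infty(\R^d)$, we find
\[
\int\big[\zeta(y+L\xi_0)-\zeta(y-L\xi_0)\big]d\pi(y)=0 .
\]
Thus $\pi$, and with it $N$, is invariant under translation by $2L\xi_0$. Since the gaps exceed $L$, consecutive hyperplanes are exactly $2L$ apart. The sign of $g(u)$ is constant between them and changes across each of them. Together with \eqref{eq:segments}, this proves the claim.
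\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stripes}]
\emph{Proof of $(i)$.} By the direct method, $\cF$ has a minimizer among all configurations. Any such minimizer is either $u=0$, for which $\cF=|\Omega|/2>e_\kappa|\Omega|$, or a ground state for its own density. The inequality now follows from \eqref{eq:defect} and $D_u\ge0$. A configuration with $\cF(u)=e_\kappa|\Omega|$ is a ground state, and its defect vanishes on $\supp\Pi$ by continuity. So it is a stripe pattern by Proposition \ref{prop:rigid}. Conversely, for a stripe pattern we may transport mass in the directions $\pm\xi$ inside each copy of the optimal cell. This gives $\cF\le e_\kappa|\Omega|$.

\emph{Proof of $(ii)$.} Fix $\omega\in\LL^*\setminus\{0\}$ and let $j$ be an integer nearest to $r/(4L|\omega|)$. For large $r$, the slightly dilated pattern $\bar U(4Lj\,\omega\cdot x/r)$ is a configuration of density $n_\kappa$ on $\Omega_r$. Hence $\cF(u^r)/|\Omega_r|\to e_\kappa$.

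By Proposition \ref{prop:ground}, the maps $u^r$ are bounded in $C^2$ and have needle systems $\Pi^r$ with a common value of $M$. By \eqref{eq:defect}, the mean over $x\in\Omega_r$ of $\int_{\{|y-x|<R'\}}D_{u^r}\,d\Pi^r$ equals $|B_{R'}|\,(\cF(u^r)/|\Omega_r|-e_\kappa)$. By Markov's inequality we can find $R_r\to\infty$ and $\delta_r\to0$ such that
\begin{equation}\label{eq:good}
\int_{\{|y-x|<R_r\}}D_{u^r}\,d\Pi^r\le\delta_r
\end{equation}
for all $x$ outside a set of measure $o(|\Omega_r|)$.

Take any sequence $r\to\infty$ and points $x_r$ satisfying \eqref{eq:good}, and move $x_r$ to the origin. By \eqref{eq:disint}, the measures $\Pi^r$ are locally uniformly bounded. Along a subsequence, $u^r\to u$ in $C^1_{\rm loc}$ and $\Pi^r\to\Pi$ vaguely. Every point of $\supp\Pi$ is a limit of points of $\supp\Pi^r$, so $\Pi$ is a needle system for $u$. By \eqref{eq:good}, $D_u=0$ on $\supp\Pi$. Thus $u$ is a stripe pattern. It follows that, for large $r$, no point of $E_r$ satisfies \eqref{eq:good}.
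\end{proof}

\medskip\noindent\textbf{The Time-Dependent Game.}
Let $\Omega$ be a torus and let $m_0^1,m_0^2\in C^1(\Omega)$ be positive, with mean $n_\kappa/2$. A \emph{trajectory} of population $\iota$ is a pair $(m,v)$, with $0\le m\in L^2((0,T)\times\Omega)$ weakly continuous in time as a measure and $\iint|v|^2m<\infty$, which solves
\[
\partial_tm-\Delta m+\operatorname{div}(mv)=0,\qquad m(0)=m_0^\iota
\]
in the sense of distributions. Two trajectories $(m_\iota,v_\iota)$ form an \emph{equilibrium} if there is a bounded measurable $\theta$, satisfying \eqref{eq:market} for a.e.\ $t$, such that each of them minimizes $\iint(\frac14|v|^2+R^\iota+\theta_\iota)\,m$ when rents and wages are taken as given. The potential of this game is
\[
\cA_T=\int_0^T\Big[\int_\Omega\Big(\tfrac14|v_1|^2m_1+\tfrac14|v_2|^2m_2+W(\sqrt{m_1},\sqrt{m_2})\Big)dx+\kappa\,\Wass_1(m_1,m_2)\Big]dt .
\]

\begin{theo}\label{th:dynamic}
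Let $0<\kappa<\kappa_0$, let $\Omega$ be commensurate and let $m_0^1,m_0^2$ be as above. For every $T$, the potential $\cA_T$ has a minimizer, and every minimizer is an equilibrium. For every $\eta>0$ there is a constant $C_\eta$, independent of $T$ and of the minimizer, such that $(\sqrt{m_1(t)},\sqrt{m_2(t)})$ is within $\eta$ of a stripe pattern in $H^1(\Omega)$ for all $t\in[0,T]$ outside a set of measure at most $C_\eta$.
\end{theo}

The stripe pattern in this statement may depend on $t$. The proof, given in Appendix \ref{app:A}, combines Theorem \ref{th:stripes} with standard arguments.

\section{Ground States on a Network}\label{sec:network}
We fix a finite connected graph with vertex set $\cV$ and edges $\G_\alpha$, and we let the lengths $|\G_\alpha|$ vary. The degree of $\vv\in\cV$ is denoted by $k_\vv$. Vertices of degree two do not affect $\cF$, so we erase them, allowing loops and multiple edges. The only network excluded in this way is the ring, which is covered by Theorem \ref{th:stripes}. In this section constants may also depend on the graph. We consider the regime
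\begin{equation}\label{eq:regime}
\kappa\to0,\qquad\min_\alpha|\G_\alpha|/\ell\to\infty .
\end{equation}
By Remark \ref{rem:units}, this is what happens on a fixed network when the viscosity $\mu$ tends to zero. Set
\[
\gamma(k)=\max_{p\in\{0,\dots,k\}}\frac{p\,(k-2p)}{k}.
\]
The maximizers are the integers nearest to $k/4$. For instance $\gamma(1)=0$, $\gamma(3)=\frac13$, $\gamma(4)=\frac12$ and $\gamma(5)=\frac35$.

\begin{theo}\label{th:network}
Consider a sequence satisfying \eqref{eq:regime}, and ground states $u$ of density $n_\kappa$.
\begin{itemize}
\item[$(i)$] The minimal potential is
\[
\cF(u)=e_\kappa|\G|-\tau\sum_{\vv\in\cV}\gamma(k_\vv)+o(1).
\]
\item[$(ii)$] Every subsequence has a further subsequence along which the following holds at each vertex $\vv$ of degree $k\ge3$, for some sign and some integer $p$ nearest to $k/4$. We have $u(\vv)\to\ba_\pm$. On $k-p$ of the streets leaving $\vv$, the value of $u$ at distance $\ell x$ from $\vv$ tends to $\ba_\pm$ for $0<x<2p/k$. On the other $p$ streets it tends to $\ba_\mp$ for $0<x<2(k-p)/k$.
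\item[$(iii)$] Outside the stretches in $(ii)$ and a set of length $o(\ell)$, the network is a disjoint union of intervals of length $(2+o(1))\ell$. On each of them, in a suitable arc length coordinate vanishing within $o(\ell)$ of the midpoint, $\sup|u-Z|=o(1)$. These errors are uniform over the intervals.
\end{itemize}
\end{theo}

The number $\gamma(k)$ comes from a finite dimensional problem. Let
\[
\Psi(z)=\tfrac12\big((|z|-1)^+\big)^2-A(z).
\]

\begin{lemma}\label{lem:junction}
For $k\ge3$, the minimum of $\sum_{i=1}^k\Psi(z_i)$ under the constraint $\sum z_i=0$ is $-\gamma(k)$. It is attained exactly when, for some integer $p$ nearest to $k/4$, $p$ of the $z_i$ equal $-2(k-p)/k$ and the others equal $2p/k$.
\end{lemma}

\begin{proof}
For any integer $0\le p<k/2$, a vector of the stated form gives the value $-p(1-2p/k)$. The function $\Psi$ is coercive, so the minimum exists, and it is negative. Moreover $\Psi\in C^1$, with $\Psi'(z)$ equal to $z-1$ on $[0,\infty)$, to $-1-z$ on $[-1,0]$ and to $z+1$ on $(-\infty,-1]$.

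At a minimizer $\Psi'(z_i)=-\lambda$ for all $i$. Both signs occur among the $z_i$, so $0\le\lambda<1$. The possible values of $z_i$ are $1-\lambda$, $\lambda-1$ and $-1-\lambda$. At these points $\Psi$ equals $\frac12(\lambda^2-1)$, $\frac12(1-\lambda^2)$ and $\frac12(\lambda^2+1)$. Suppose that they occur $k-j-p$, $j$ and $p$ times. The constraint reads $(k-2j)(1-\lambda)=2p$, and the sum equals $-p\lambda$. Hence $p\ge1$, $\lambda>0$, and the sum is $-p\,(1-2p/(k-2j))$ with $2p<k-2j$. If $j>0$, this exceeds $-p(1-2p/k)$. So $j=0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:network}]
\emph{Upper bound.} We build a configuration out of pieces on each of which $\int g=0$. The \emph{excess} of a piece is $\int(|u'|^2+W-e_\kappa)$ plus the cost of a transport inside the piece. The sum of the excesses is an upper bound for $\cF-e_\kappa|\G|$.

At a vertex $\vv$ of degree $k\ge3$, take $p$ nearest to $k/4$ and define a hub as follows. On $p$ streets we use a stretch of length $2(k-p)\ell/k$. There $u$ starts from $\ba_+$, passes to $\ba_-$ within distance $\sqrt\ell$ along a truncated and reversed copy of $Z$, of energy $\tau+o(1)$, and then stays constant. On the other streets $u=\ba_+$ on a stretch of length $(2p/k+o(1))\ell$. On the last unit of length of every stretch we interpolate linearly from $\ba_\pm$ to $U(\pm L)$, at cost $o(1)$. The term $o(1)$ in the lengths is chosen so that $\int g=0$ on the hub. We transport through $\vv$, at cost $\kappa\int|g|\,d_\G(\cdot,\vv)$. The excess of the hub is
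\[
\tau\Big(p+\frac{2p(k-p)}k-\frac{4p(k-p)}k\Big)+o(1)=-\tau\gamma(k)+o(1).
\]

We fill the rest of $\G_\alpha$ with $N_\alpha$ copies of $U$, alternately reflected and dilated by a factor $t_\alpha=1+O(1/N_\alpha)$. The parity of $N_\alpha$ and the orientation of the first copy are chosen to make $u$ continuous. By \eqref{eq:regime}, $N_\alpha\to\infty$.

It remains to correct the density. The copies of $U$ have density $n_\kappa$, and $\frac12(n_\kappa-1)^2\le e_\kappa$ by Jensen's inequality. On a hub $\int(|u|^2-1)=O(\sqrt\ell)$. So the total mass is $n_\kappa|\G|+O(\sqrt\ell)$. We make it exact by multiplying $u$ by $1+z/\sqrt\ell$, with $z=O(\ell/|\G|)$.

On bounded sets $W((1+\eta)u)\le C(W(u)+\eta^2)$ for $|\eta|\le1$. Hence the excess of a hub is a polynomial in $z$ of degree at most four, uniformly bounded on $[-1,1]$, and the correction changes it by $o(1)$. In the same way, the excess of a copy of $U$ dilated by $t$ is $P_1(z)/t+P_2(z)\,t+P_3(z)\,t^2$, where the $P_j$ are polynomials with bounded coefficients. By Theorem \ref{th:cell} this function is nonnegative, and it vanishes at $(t,z)=(1,0)$. So it is $O((t-1)^2+z^2)$. All the copies together contribute at most $C\sum_\alpha N_\alpha(N_\alpha^{-2}+z^2)=o(1)$. Therefore ground states satisfy
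\begin{equation}\label{eq:upper}
\cF(u)\le e_\kappa|\G|-\tau\sum_{\vv}\gamma(k_\vv)+o(1).
\end{equation}

\emph{Decomposition of a ground state.} Route an optimal plan from $u_2^2$ to $u_1^2$ along shortest paths, and let $\ell\sigma$ be the resulting net flow on each oriented edge. In the variable $x=s/\ell$ we have $\sigma_x=-g$. At each vertex the values of $\sigma$ on the streets, oriented outwards, add up to zero. Since $\int_\G\ell|\sigma|\,ds\le\Wass_1$,
\begin{equation}\label{eq:lower}
\frac{\cF(u)-e_\kappa|\G|}\tau\ge\int_\G\big(q+|\sigma|-\bar e\big)\,dx,\qquad\bar e=\frac{e_\kappa}{\sqrt{\tau\kappa}}\le1 .
\end{equation}
On $\{\sigma=0\}$ we have $g=0$ a.e., so the integrand is at least $1$ for small $\kappa$, by \eqref{eq:W0}. Now consider the components of $\{\sigma\ne0\}$ in each edge. If $\sigma$ vanishes at both ends, the component is a flat cell for one of its orientations, and its contribution is nonnegative by Theorem \ref{th:cell}. The other components contain a vertex of degree at least three, and we call them \emph{stubs}. There are at most two of them in each edge.

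\emph{The stubs are short.} For a stub, let $X$ be its length in the variable $x$, and let $E=\int(q+|\sigma|)\,dx$. Orient it so that $\sigma\ge0$, and put $\tilde A(\sigma)=\frac12-\frac12((\sqrt2-\sigma)^+)^2\in[-\frac12,\frac12]$. By \eqref{eq:chi} and \eqref{eq:q},
\[
(\chi\tilde A(\sigma))_x\le q+\sigma-\sqrt2+C\sqrt W,\qquad\sqrt W\le C\ell^{-1/2}(1+q).
\]
Integrating, we get $E\ge\frac43X-2$ for small $\kappa$, and hence $E-X\ge\frac14E-\frac32$. By \eqref{eq:upper} and \eqref{eq:lower}, $E$ and $X$ are bounded for all stubs. By \eqref{eq:regime} no stub fills its edge, so each one runs from a vertex to a zero of $\sigma$. On each stub, $\int\sqrt W\,dx\to0$ and $\sigma$ is bounded.

\emph{The value of a junction.} Now orient a stub away from its vertex $\vv$, placed at $x=0$. Let $\sigma_0=\sigma(0)$ and $\chi_0=\chi(u(\vv))$. We integrate over $[0,X]$ the identities
\[
(\chi A(\sigma))_x=\chi_xA-g\chi\,(1-|\sigma|)^+,\qquad
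\Big(\tfrac12\big((|\sigma|-1)^+\big)^2\Big)_x=-(|\sigma|-1)^+g\sign\sigma .
\]
Using \eqref{eq:chi} and $\sigma(X)=0$, we obtain
\begin{equation}\label{eq:stub}
\begin{split}
E-X={}&\frac{1+\chi_0}2\Psi(\sigma_0)+\frac{1-\chi_0}2\Psi(-\sigma_0)\\
&+\int_0^X\Big[(q-\chi_xA)+(|\sigma|-1)^+(1-\chi\sign\sigma)\Big]dx+o(1).
\end{split}
\end{equation}
Both terms in the integral are nonnegative. The formula also holds, with $E=X=0$, on a street where $\sigma_0=0$. We sum it over the streets leaving $\vv$. The number $\chi_0$ is the same for all of them, and their values of $\sigma_0$ add up to zero. By Lemma \ref{lem:junction}, the sum is at least $-\gamma(k_\vv)-o(1)$. Together with \eqref{eq:upper} and \eqref{eq:lower} this proves $(i)$. It also shows that the sum of all the nonnegative terms which we have dropped tends to zero.

\emph{Proof of $(ii)$.} Pass to a subsequence along which $\chi_0$ converges and the vector of the values $\sigma_0$ at $\vv$ converges to some $z\in\R^k$. By Lemma \ref{lem:junction}, $z$ and $-z$ cannot both be minimizers. So $\chi_0\to\pm1$, and after exchanging the populations we may assume $\chi_0\to1$. Then $z$ is a minimizer.

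On the $k-p$ stubs with $\sigma_0\to2p/k$ we have $A\ge0$, and therefore $\int(\chi_x)^-\le2\int(q-\chi_xA)\to0$. Thus $\chi\to1$ uniformly on them. On the other $p$ stubs $A\le0$, and likewise $\int(\chi_x)^+\to0$. There $\sigma_0\to-2(k-p)/k<-1$, so the last term in \eqref{eq:stub} forces $\chi\to-1$ in $L^1$ on a fixed initial interval. Hence $\chi\to-1$ uniformly on $[\eta,X]$ for every $\eta>0$. In both cases $\sigma_0=\int_0^Xg\,dx$ gives $X=|\sigma_0|+o(1)$.

\emph{Proof of $(iii)$.} In the variable $x$, the set $\{\sigma=0\}$ has length $o(1)$. If the flat cells have lengths $X_j$ and costs $\Lambda_j$, then $\delta:=\sum_jX_j(\Lambda_j/\sqrt{\tau\kappa}-\bar e)\to0$. The cells with $\Lambda_j/\sqrt{\tau\kappa}>\bar e+\sqrt\delta$ have total length at most $\sqrt\delta$. Lemma \ref{lem:compact} applies to any sequence chosen among the others, and hence to all of them uniformly.
\end{proof}

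\section{Conclusions}
For symmetric populations, segregating rents, linear commuting cost and small viscosity, minimization of the potential selects one urban form. In a homogeneous space it is a periodic sequence of straight districts. Their width grows like the square root of the viscosity and the fourth root of the density, and it decreases like the inverse square root of the commuting cost. On a network the same sequence fills the streets, while the junctions fix the position of the nearest boundaries. At a junction one boundary can serve commuters from several streets, and this is the source of the saving $\tau\gamma(k)$.

Our results concern minimizers of the potential, not all equilibria. Three cases considered numerically in \cite{cfm} remain open. For unequal populations the function $f$ in \eqref{eq:f} is no longer even, and a term linear in $b$ appears in the cost of a cell; we do not know whether curved districts are then preferred. For nonlinear commuting costs the decomposition into rays is not available. Finally, our proof of Theorem \ref{th:cell} does not reach moderate values of the viscosity.

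\appendix
\section{Appendix}\label{app:A}
\subsection{Results for the stationary problem}

\begin{prop}\label{prop:ground}
Let $\Omega$ be a torus or a network, and let $\kappa,n>0$. Ground states of density $n$ exist. Each of them has positive components, is of class $C^2$ (on each edge, for a network), and solves
\begin{equation}\label{eq:GP}
-\Delta u_\iota+(R^\iota+\theta_\iota)u_\iota=\lambda u_\iota,\qquad\iota=1,2,
\end{equation}
with Kirchhoff conditions, for some $\lambda\in\R$ and some $\theta$ satisfying \eqref{eq:market}. Consequently $m_\iota=u_\iota^2$ and $\phi_\iota=-\log u_\iota$ solve \eqref{eq:mfg}. If $\Omega$ is a torus, $\kappa\le1$ and $\frac12\le n\le2$, then $\|\theta\|_\infty+\|u\|_{C^2}$ is bounded by a constant depending only on $\beta$ and $d$.
\end{prop}

\begin{proof}
\emph{The equations.} Existence follows from the direct method. In the variable $m=(u_1^2,u_2^2)$, the configurations of density $n$ form a convex set. The terms $\int|\nabla\sqrt{m_\iota}|^2$ and $\Wass_1$ are convex, and $\int W$ is a quadratic polynomial. Comparing a ground state $m$ with $m+t(\tilde m-m)$ and letting $t\to0$, we see that $m$ minimizes $\max_\theta\mathcal H(\cdot,\theta)$, where
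\[
\mathcal H(\tilde m,\theta)=\sum_\iota\int_\Omega\Big(|\nabla\sqrt{\tilde m_\iota}|^2+(R^\iota+\theta_\iota)\tilde m_\iota\Big)dx .
\]
Here $R^\iota$ is frozen at $m$, and $\theta$ ranges over the compact convex set of $\kappa$-Lipschitz functions with mean zero. The minimax theorem \cite{fan} provides $\theta$ with $\inf_{\tilde m}\mathcal H(\tilde m,\theta)=\max_{\tilde\theta}\mathcal H(m,\tilde\theta)$. Then $\theta$ satisfies \eqref{eq:market} and $m$ minimizes $\mathcal H(\cdot,\theta)$. This gives \eqref{eq:GP} with two multipliers, which become equal after adding a constant to $\theta$. Since $R^\iota\ge0$, we have $-\Delta u_\iota\le(|\lambda|+\|\theta\|_\infty)u_\iota$, so $u$ is bounded. Elliptic regularity and the strong maximum principle give $u\in C^2$ and $u_\iota>0$.

\emph{The uniform bound.} Constants now depend on $\beta$ and $d$. Comparison with a constant configuration gives $\cF(u)\le C|\Omega|$. Testing \eqref{eq:GP} with $u_\iota$, summing and using \eqref{eq:market}, we get $0\le\lambda\le C$. Let $\Theta=\|\theta\|_\infty$. After exchanging the populations we may assume $\Theta=\max\theta$. The maximum principle gives $u_\iota^2\le\lambda+\Theta$.

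Suppose that $\Theta$ is large, lift everything to $\R^d$, and take $x$ with $\theta(x)\ge\Theta-1$. On $B_2(x)$ we have $\theta\ge\Theta-3$, so $-\Delta u_1+(\Theta-3-\lambda)u_1\le0$. By comparison, $u_1\le C\sqrt\Theta\exp(-c\sqrt\Theta)\le1$ on $B_1(x)$. Let $\psi$ be the first Dirichlet eigenfunction of $B_1(x)$, with $\psi(x)=\max\psi=1$ and eigenvalue $\lambda_B$. The ratio $u_2/\psi$ has an interior minimum point $x'$. There $u_2(x')\le u_2(x)$ and $-\Delta u_2(x')\le\lambda_Bu_2(x')$. By \eqref{eq:GP},
\[
u_2(x)^2\ge u_2(x')^2\ge\Theta-3-\beta-\lambda_B>1 .
\]
Thus $g(u)<0$ on $\{\theta\ge\Theta-1\}$. But $\min(\theta,\Theta-1)$ is $\kappa$-Lipschitz, so \eqref{eq:market} implies $\int(\theta-\Theta+1)^+g(u)\ge0$. This contradiction bounds $\Theta$, and hence $u$. Local elliptic estimates then bound $\|u\|_{C^2}$.
\end{proof}

\subsection{Results for the time-dependent problem}

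\begin{proof}[Proof of Theorem \ref{th:dynamic}]
Constants may depend on $\Omega$, $\kappa$, $\beta$ and the initial data, but not on $T$. We write $u(t)=(\sqrt{m_1(t)},\sqrt{m_2(t)})$.

\emph{Lower bound.} We use the classical relation between control cost and Fisher information, see e.g.\ \cite{cgp}. Given a trajectory $(m,v)$, let $m^\delta$ and $j^\delta$ be the convolutions in space of $m$ and $mv$ with the heat kernel at time $\delta$. Then
\[
\frac d{dt}\int_\Omega m^\delta\log m^\delta=\int_\Omega\frac{(j^\delta-\nabla m^\delta)\cdot\nabla m^\delta}{m^\delta}\le\frac12\int_\Omega\frac{|j^\delta|^2-|\nabla m^\delta|^2}{m^\delta}.
\]
By Jensen's inequality, $\int|j^\delta|^2/m^\delta\le\int|v|^2m$ and the entropy is bounded below. The initial entropy is bounded above. Integrating in time and letting $\delta\to0$, we get $\iint|\nabla\sqrt m|^2\le\frac14\iint|v|^2m+C$. Hence
\begin{equation}\label{eq:entropy}
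\cA_T\ge\int_0^T\cF(u(t))\,dt-C .
\end{equation}

\emph{Upper bound.} Let $\bar m_1,\bar m_2$ be the densities of a stripe pattern on $\Omega$. They are positive and $C^2$ by Proposition \ref{prop:ground}. For $t\le1$ put $m_\iota=(1-t)m_0^\iota+t\bar m_\iota$ and $m_\iota v_\iota=\nabla m_\iota+\nabla\psi_\iota$, where $-\Delta\psi_\iota=\bar m_\iota-m_0^\iota$. For $t>1$ put $m_\iota=\bar m_\iota$ and $v_\iota=\nabla\log\bar m_\iota$. These trajectories show that $\inf\cA_T\le Te_\kappa|\Omega|+C$.

\emph{Existence and equilibrium.} Fix $T$. Along a minimizing sequence, $m_\iota$ is bounded in $L^2$, $\nabla m_\iota$ is bounded in $L^1$ by \eqref{eq:entropy}, and $t\mapsto m_\iota(t)$ is uniformly H\"older continuous for $\Wass_1$. So a subsequence converges in $L^1$, and uniformly in time for $\Wass_1$. The control cost is convex and lower semicontinuous in $(m,mv)$ \cite{santambrogio}, and Fatou's lemma applies to $W$. Hence a minimizer exists. To see that any minimizer is an equilibrium, repeat the linearization and minimax argument of Proposition \ref{prop:ground} in the variables $(m,mv)$. Now $\theta$ ranges over the functions which are $\kappa$-Lipschitz with mean zero for a.e.\ $t$. They form a convex, weakly compact subset of $L^2((0,T)\times\Omega)$.

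\emph{Long-time behaviour.} By the two bounds, every minimizer satisfies
\[
\int_0^T\big(\cF(u(t))-e_\kappa|\Omega|\big)\,dt\le C,
\]
and the integrand is nonnegative by Theorem \ref{th:stripes}. Any sequence of configurations with $\cF\to e_\kappa|\Omega|$ has a subsequence which converges weakly in $H^1$ to a minimizer, that is, to a stripe pattern. The convergence is strong, because each term of $\cF$ is lower semicontinuous and their sum converges. So $\cF-e_\kappa|\Omega|$ has a positive lower bound outside the $\eta$-neighbourhood of the stripe patterns. Markov's inequality concludes the proof.
\end{proof}

\end{document}
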